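\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bw}{\bar{\mathbf{w}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
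\newcommand{\h}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\te}{\mathrm{te}}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\Poi}{Poi}

\title{Arbitrary Learning Curves and Reverse Grokking\\ in Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which training and test accuracy curves can gradient descent produce in a linear classifier? We study this question for the logistic and exponential losses, with zero initialization, a small constant step size, no regularization, and training and test points drawn from the same separable distribution. We prove that any two continuous accuracy profiles $p\ge q$, prescribed as functions of both sample size and training time on a compact window, are the training and test accuracy for some distribution, up to an arbitrarily small uniform error. Grokking therefore occurs in its usual form, it can repeat, and its delay can depend on the sample size in any way. The same theorem holds for any two profiles $p\le q$. In particular, logistic regression can classify $99\%$ of the population correctly while misclassifying $99\%$ of its own i.i.d.\ training sample, over any prescribed number of decades of training time. No exact minimizer of a penalized loss can do this. For $N$ samples our distributions have dimension $O(N)$ and margin $\Omega(N^{-1/2})$, and on the time scale considered both orders are optimal.
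\end{abstract}

\section{Introduction}\label{sec:intro}

Grokking is recognized from a plot. The training accuracy saturates, the test accuracy stays near chance for a long time, and then it rises \citep{power}. Explanations of the phenomenon are judged largely by whether they reproduce such plots, including the way the delay changes with the amount of data \citep{varma}. To know what a plot says about a learner, we need to know which plots the simplest learner can produce.

The simplest learner is a linear classifier trained by gradient descent on separable data. Its limit is the maximum-margin separator \citep{soudry}. \citet{vedantam} studied the approach to this limit. They found three phases, in the second of which a learnable bias makes the model unlearn, and they proved a delay for test points concentrated near the decision boundary. With matching training and test distributions they saw little delay, and they list the absence of ordinary grokking among their limitations. This leaves open whether convexity and i.i.d.\ sampling force the learning curves of a linear model into a few simple shapes.

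\textbf{Our contribution.} We show that they do not, and that even the order of the two curves is not forced.

\textbf{Question 1.} Can a linear model grok without distribution shift, weight decay or large initialization? What else can its learning curves do?

\textbf{Answer.} Every continuous pair of curves with training accuracy at least test accuracy occurs (Theorem~\ref{thm:main}). The curves can be prescribed for a whole range of sample sizes at once, with one distribution, and time is rescaled only by a constant factor. The test curve remains arbitrary if we also require the training loss to be near zero and the test predictions to be confident (Theorem~\ref{thm:confident}).

\textbf{Question 2.} Must the model fit its training set at least as well as it fits new data?

\textbf{Answer.} No. Every continuous pair of curves with training accuracy \emph{at most} test accuracy also occurs (Theorem~\ref{thm:main}). The model can generalize almost perfectly while it gets almost every training example wrong (Corollary~\ref{cor:reverse}). We call this \emph{reverse grokking}. It is impossible along any regularization path (Proposition~\ref{prop:limits}), so it separates early stopping from explicit regularization.

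\textbf{Method.} A small part of the data acts as a clock, which moves the margins of the other examples along prescribed functions of time. Examples of large norm then act as moving walls. For Question~2 the difficulty is that the walls must be a negligible part of the sample, and yet must reverse the influence of almost every example on its own prediction. We show that five walls can do this for an unbounded number of examples.

\section{Related Work}\label{sec:related}

Grokking has been analyzed for linear estimators with squared loss \citep{levi}, logistic regression near the separability threshold \citep{beck}, ridge regression from a random initialization \citep{xu26}, and homogeneous models with large initialization and weight decay \citep{lyu}. Further solvable models appear in \citet{gning} and \citet{amir26}. \citet{xu24} prove grokking for ReLU networks that first memorize nearly orthogonal noise, and we use the same familiar way of memorizing. Test accuracy below chance is known as anti-learning \citep{kowalczyk}. These works fix a data model and find its curves, whereas we fix the curves and find the data. Results of that kind are known for the residuals of GMRES \citep{greenbaum}, and for the pattern of ascents and descents of least squares as features are added \citep{chen}.

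The closest precedent for reverse grokking is the benign underfitting of \citet{koren}. They design a convex loss for which one-pass stochastic gradient descent has small population risk and large empirical risk. Their algorithm visits each example once, in order. Ours uses every example at every step, is symmetric in the sample, and minimizes the ordinary logistic or exponential loss. Designed convex losses have also been used to make full-batch gradient descent overfit \citep{amir21}. Gradient descent and the regularization path have the same limiting direction \citep{ji}, and our result shows how different they can be before the limit.

From \citet{vedantam} we take the idea that a shared parameter, driven by one part of the data, moves the margins of the rest and causes unlearning. Our moving walls form a sweeping process in the sense of \citet{moreau}. We compare gradient descent with this process through a standard variational inequality \citep{nochetto}. \citet{xiao} use a related comparison with a piecewise linear path, for a fixed dataset and large initialization. The pump in Section~\ref{sec:self} imitates a switched-capacitor circuit.

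\section{Model Setup and Notation}\label{sec:model}

The training set consists of $N$ independent draws $(\x_i,y_i)$ from a distribution $\cP$ on $\R^d\times\{-1,1\}$. Test points are drawn from the same $\cP$. We write $\z=y\x$.

\begin{assumption}[Separability and margin]\label{ass:sep}
There are a unit vector $\w_*$ and $\gamma>0$ such that $\|\x\|\le1$ and $\z^\top\w_*\ge\gamma$ almost surely.
\end{assumption}

\textbf{Model:} The prediction at $\x$ is $\w^\top\x$. The training and test accuracies of the iterate $\w_t$ are
\[
P(t)=\frac1N\,|\{i:\z_i^\top\w_t>0\}|,\qquad Q(t)=\Prob_{\cP}(\z^\top\w_t>0).
\]
Our constructions do not need a bias. They tolerate a learnable one after the inputs are rescaled (Remark~\ref{rem:bias}).

\textbf{Loss and Update:} Fix $\ell(m)=e^{-m}$ or $\ell(m)=\log(1+e^{-m})$, and put $g=-\ell'$. We run
\[
\w_0=0,\qquad \w_{t+1}=\w_t-\eta\nabla\cL(\w_t),\qquad \cL(\w)=\sum_{i=1}^N\ell(\z_i^\top\w),
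\]
with any constant step size $0<\eta\le1/(4N)$. This is a learning rate of at most $1/4$ on the averaged loss.

Throughout we fix $a\in(0,1)$. The rescaled sample size $\nu$ and the rescaled time $s$ both range over $[a,1]$. Since $a$ may be arbitrarily small, this window covers any number of decades on both axes.

\begin{definition}[Attainable curves]\label{def:attain}
A pair of continuous functions $p,q:[a,1]^2\to[0,1]$ is \emph{attainable} if for every $\epsilon>0$ there are constants $c,C>0$ and distributions $\cP_M$, $M=1,2,\dots$, with the following properties.
\begin{enumerate}
\item[(i)] $\cP_M$ has finite support, balanced classes and dimension at most $CM$. It satisfies Assumption~\ref{ass:sep} with $\gamma\ge c/\sqrt M$.
\item[(ii)] Draw $N=\nu M$ examples from $\cP_M$, where $\nu\in[a,1]$. With probability tending to $1$ as $M\to\infty$, uniformly in $\nu$,
\[
|P(t)-p(\nu,s)|\le\epsilon\quad\text{and}\quad|Q(t)-q(\nu,s)|\le\epsilon
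\]
for every $\eta\le1/(4N)$ and every $t$ such that $s=\eta t/C$ lies in $[a,1]$.
\end{enumerate}
\end{definition}

\section{Model Follows Prescribed Learning Curves}\label{sec:results}

We first state the results and then describe the three ingredients of their proof.

\subsection{Theoretical Result on Learning Curves}

\begin{theorem}\label{thm:main}
Let $p,q:[a,1]^2\to[0,1]$ be continuous. Suppose that for some constant $\omega\in[0,1]$,
\begin{equation}\label{eq:gap}
-\omega\le p-q\le1-\omega .
\end{equation}
Then $(p,q)$ is attainable. In particular, every pair with $p\ge q$, every pair with $p\le q$, and every pair with $|p-q|\le\frac12$ is attainable.
\end{theorem}
Appendix~\ref{app:main} contains the proof.

With $p\equiv1$ and $q$ rising from $\frac12$ to $1$ near a time $T(\nu)$, we obtain grokking. The rise can be arbitrarily steep and $T$ can be any continuous function. Thus more data can shorten the delay, as in \citet{power}, or lengthen it. Other choices of $q$ give a critical dataset size, partial grokking, or any finite number of unlearning phases at prescribed times. Exchanging the two curves gives the following.

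\begin{corollary}[Reverse grokking]\label{cor:reverse}
For all $\epsilon,a\in(0,1)$ there are $c,C>0$ and, for every $N$, a distribution with margin at least $c/\sqrt N$ in dimension at most $CN$, such that with probability $1-o(1)$,
\[
P(t)\le\epsilon\quad\text{and}\quad Q(t)\ge1-\epsilon\qquad\text{whenever } aC\le\eta t\le C.
\]
\end{corollary}

This is the case $p\equiv0$, $q\equiv1$ of Theorem~\ref{thm:main}. The data are separable, so $P(t)$ eventually equals $1$. Before that, there is a long period in which the classifier is right almost everywhere except on the points it was trained on.

The construction behind Theorem~\ref{thm:main} keeps most margins close to zero. In grokking experiments the training loss is small and the predictions are confident. Imposing both conditions does not restrict the test curve.

\begin{theorem}\label{thm:confident}
Let $q:[a,1]^2\to[0,1]$ be continuous and let $\Gamma>0$. The pair $(1,q)$ is attainable with two further conclusions in Definition~\ref{def:attain}(ii):
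\begin{enumerate}
\item[(a)] $\cL(\w_t)/N\le\epsilon$ for all $t\ge aC/\eta$;
\item[(b)] $\Prob_{\cP_M}(|\w_t^\top\x|>\Gamma)\ge1-\epsilon$ whenever $\eta t/C\in[a,1]$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:confident} contains the proof.

Three standard arguments show what cannot be improved. Part (c) below is in the spirit of \citet{shamir}.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item[(a)] Let $\Omega$ be a penalty that does not depend on the sample, and suppose that $\cL+\Omega$ always has a minimizer. The accuracies $P_N,Q_N$ of a minimizer on $N$ examples satisfy $\E P_N\ge\E Q_{N-1}$.
\item[(b)] In dimension $d$, we have $\E\sup_t|P(t)-Q(t)|=O(\sqrt{d/N})$.
\item[(c)] If $N\gamma^2\to\infty$, then $P(t)$ and $Q(t)$ tend to $1$ in probability, uniformly for $\eta t$ in any compact subset of $(0,\infty)$.
\end{enumerate}
\end{proposition}
Appendix~\ref{app:limits} contains the proof.

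By (a), a regularization path can only trace pairs with $p\ge q$, whatever the penalty. By (b) and (c), the orders of the dimension and the margin in Definition~\ref{def:attain} are optimal.

\subsection{Step 1: Clocks}

Let $Y$ solve $Y'=g(Y)$ with $Y(0)=0$. Consider an example with a private feature of size $\sqrt\kappa$ that is drawn $n$ times. Under gradient flow its margin at time $s$ is $Y(n\kappa s)$. If many such examples also share one weak feature, the weight of that feature is nearly proportional to the \emph{clock}
\[
\psi_{\lambda,\kappa}(\nu,s)=\kappa^{-1}\,\E\,Y(n\kappa s),\qquad n\sim\Poi(\nu\lambda).
\]
We call $\lambda>0$ the intensity of the clock. It measures how much of the sample the clock uses. Other examples can read the clock through the shared feature.

An \emph{offset} is a continuous function $\phi$ on $[a,1]\times[0,1]$ such that $|\phi(\nu,s)|\le Gs$ for some constant $G$. A negligible part of the sample can generate any offset.

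\begin{lemma}\label{lem:clock}
For every offset $\phi$ and every $\delta>0$ there is a finite linear combination $\tilde\phi$ of clocks, whose total intensity can be made arbitrarily small, such that
\[
\phi+a\delta s/8\le\tilde\phi\le\phi+\delta .
\]
\end{lemma}
Appendix~\ref{app:clock} contains the proof.

\subsection{Step 2: Programs}

An example of very small norm keeps its margin near zero, so it pushes the weights with a constant force. An example of very large norm pushes just hard enough to keep its margin nonnegative. The next definition describes these two limits.

\begin{definition}\label{def:program}
A \emph{program} is a finite set $J$ of types, each declared \emph{soft} or \emph{hard}. Type $j$ has a vector $\bv_j\in\R^D$, an intensity $\lambda_j>0$ and an offset $\phi_j$. The hard offsets must be Lipschitz, and for each $(\nu,s)$ the inequalities $\bv_j^\top\bu+\phi_j(\nu,s)\ge0$, for hard $j$, must have a common solution.

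Given $\nu$ and counts $n\in\mathbb N_0^J$, the \emph{run} is the Lipschitz path $\bu:[0,1]\to\R^D$ with
\[
\bu(0)=0,\qquad \dot\bu=\sum_{j\in J}\mu_j(s)\bv_j\quad\text{a.e.},
\]
where the multipliers $\mu_j$ and the \emph{scores} $m_j^n(\nu,s)=\bv_j^\top\bu(s)+\phi_j(\nu,s)$ obey these rules.
\begin{itemize}
\item If $j$ is soft, then $\mu_j=n_j$.
\item If $j$ is hard and $n_j=0$, then $\mu_j=0$.
\item If $j$ is hard and $n_j\ge1$, then $m_j^n\ge0$, $\mu_j\ge0$ and $\mu_jm_j^n=0$.
\end{itemize}
\end{definition}

The run exists and is unique (Lemma~\ref{lem:run}). A hard type that is present acts as a moving wall, and its multiplicity is irrelevant. This will let us carry out exact operations with a random sample.

Draw a type $j$ with probability proportional to $\lambda_j$, and draw independent counts $n_i\sim\Poi(\nu\lambda_i)$, $i\in J$. Define the \emph{test score} $m^{\te}=m_j^{n}$ and the \emph{training score} $m^{\tr}=m_j^{n+1_j}$, where $1_j$ adds one example of type $j$.

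\begin{proposition}\label{prop:realize}
For every program and every $\xi>0$ there are $c,C$ and distributions $\cP_M$ satisfying Definition~\ref{def:attain}(i) such that, with the quantifiers of Definition~\ref{def:attain}(ii) and for both signs,
\begin{align*}
\tfrac1N|\{i:\pm\z_i^\top\w_t>\Gamma\}|&\ge\Prob(\pm m^{\tr}(\nu,s)>\xi)-\xi,\\
\Prob_{\cP_M}(\pm\z^\top\w_t>\Gamma)&\ge\Prob(\pm m^{\te}(\nu,s)>\xi)-\xi .
\end{align*}
Here $\Gamma=0$ in general. If all types are hard, $\Gamma$ can be any constant fixed in advance.
\end{proposition}
Section~\ref{sec:data} defines the distributions, and Appendix~\ref{app:realize} contains the proof.

\subsection{Step 3: Examples that hurt themselves}\label{sec:self}

An offset moves the training and test scores together. They differ only through the influence of an example on itself. With soft types alone, this influence is $s\|\bv_j\|^2\ge0$, which suffices for the case $p\ge q$. The next lemma lets us choose its sign.

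\begin{lemma}\label{lem:self}
Let $K,\bar n\ge1$ and $\sigma_1,\dots,\sigma_K\in\{-1,1\}$. There are vectors $\bv_1,\dots,\bv_K$ for $K$ soft types, vectors and nonnegative Lipschitz offsets for five hard types, and numbers $\rho_i>0$, with the following property. If all five hard types are present and every soft count is at most $\bar n$, the run satisfies
\[
\left|\frac{\bv_i^\top\bu(s)}{s\rho_i}-\sigma_in_i\right|\le\frac14\qquad\text{for all }i\le K\text{ and }s\in[a,1].
\]
\end{lemma}
Appendix~\ref{app:self} contains the proof.

The number five does not depend on $K$, so the walls can be an arbitrarily small part of the sample. To see why so few suffice, take all $\sigma_i=-1$. The matrix with entries $4\min(i,j)-2-\mathbf 1_{i=j}$ is a Gram matrix. Subtracting the rank-one matrix with entries $4j-2$ leaves
\[
0\ \text{ for } j<i,\qquad -1\ \text{ for } j=i,\qquad -4(j-i)\ \text{ for } j>i .
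\]
So one nonsymmetric rank-one correction makes the influence matrix triangular, with a negative diagonal. If the norms of the examples decrease quickly with their index, the entries with $j>i$ are negligible. The walls supply the correction. They record one linear statistic of the sample, erase it from the coordinate where it was collected, and pump it at a steady rate into another coordinate.

\section{Dataset Construction}\label{sec:data}

Fix a program and two small parameters $\delta,\theta\in(0,1)$. By Lemma~\ref{lem:clock} there are finitely many clocks $\psi_k=\psi_{\lambda_k,\kappa_k}$, $k\in I$, with $\sum_{k\in I}\lambda_k\le\delta$, and coefficients $\alpha_{jk}$ such that
\begin{equation}\label{eq:approx}
a\delta s/8\le\sum_{k\in I}\alpha_{jk}\psi_k-\phi_j\le\delta\qquad(j\in J).
\end{equation}
Put $\Lambda=\sum_{j\in J}\lambda_j+\sum_{k\in I}\lambda_k$ and $B=\lceil M/\Lambda\rceil$.

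\paragraph{Features.} There are $B$ orthogonal blocks. Block $b$ consists of a copy of $\R^D$ and coordinates $\be_{bk}$, $k\in I$. We write $\bv^{(b)}$ for the copy of $\bv\in\R^D$ in block $b$. There are also shared coordinates $\be_k$, $k\in I$, and $\be_*$. Set
\[
\balpha_j=\be_*+\sum_{k\in I}\alpha_{jk}\be_k,\qquad \bd_{bj}=\bv_j^{(b)}+\frac{\theta}{\sqrt B}\,\balpha_j .
\]

\paragraph{Examples.} Block $b$ contains one point for each type and one for each clock:
\[
\z_{bj}=\frac{\theta^3}{g(0)}\,\bd_{bj}\ \ (j\text{ soft}),\qquad
\z_{bj}=\theta^{-10}\,\bd_{bj}\ \ (j\text{ hard}),\qquad
\z_{bk}=\sqrt{\kappa_k}\,\be_{bk}+\frac{\theta^2}{\sqrt B}\,\be_k\ \ (k\in I).
\]
Choose $R\ge1$, independent of $M$, so that all these points have norm at most $R$ and the dimension is at most $R^2M$. To sample from $\cP_M$, choose a uniform block $b$, an index $j\in J\cup I$ with probability $\lambda_j/\Lambda$, and a uniform label $y$. Return $\x=y\z_{bj}/R$. The time constant is $C=R^2$.

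\paragraph{Margin.} Consider the vector $(1+\max_j\sum_k|\alpha_{jk}|)\,\be_*+\sum_k\be_k$, whose norm does not depend on $M$. Its inner product with every $\bd_{bj}$ is at least $\theta/\sqrt B$, and with every $\z_{bk}$ it is $\theta^2/\sqrt B$. Hence Definition~\ref{def:attain}(i) holds.

\section{Conclusion and Limitations}\label{sec:conclusion}

Plain gradient descent on a linear model can reproduce any continuous training and test accuracy curves that are ordered in either direction, together with their dependence on the sample size. Consequently, without an assumption on the features, such curves cannot certify feature learning, a role for weight decay, or nonconvexity. A theory that predicts a fixed list of phases must use more than separability. The inequality between expected training and test accuracy, which holds for every penalized minimizer, fails for gradient descent by the largest possible amount.

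Our distributions are designed for the purpose, and we make no claim that natural data resemble them. The constants depend on the curves and on $\epsilon$, they are very large, and so are the ratios between the norms of examples. The test accuracy is controlled on an arbitrarily long finite window and not after it. Finally, we do not know whether condition~\eqref{eq:gap} can be removed. The remaining pairs are those whose gap $p-q$ takes both signs and varies by more than $1$.

\section{AI Use Statement}

This paper, including its proofs, was produced by an AI system. No numerical experiments were run.

\appendix

\section{Notation}

We write $m_-=\max(-m,0)$, and $|n|$ for the sum of the entries of a count vector. For the tolerance $\epsilon$ in use, $\sg(m)=\max(-1,\min(1,m/\epsilon))$. Both losses are convex and satisfy
\begin{equation}\label{eq:loss}
m_-\le\ell(m)\le e^{-m},\qquad 0<\ell''\le g\le\ell .
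\end{equation}
In particular, $\log\ell$ and $\log g$ are $1$-Lipschitz, and $g$ is $1$-Lipschitz on $[0,\infty)$.

\section{Proofs}

\subsection{A variational inequality for gradient descent}

\begin{lemma}\label{lem:evi}
Let $R\ge1$ and $\|\z_i\|^2\le2R^2$. Run gradient descent from zero with step size $\eta'\le1/(4NR^2)$, and let $\w(s)$ be the piecewise linear path with $\w(\eta't)=\w_t$. Then $\cL(\w(s))$ is nonincreasing. Moreover, there is a function $e\ge0$ with $\int_0^\infty e\le1$ such that, for almost every $s$ and all $\w'$,
\begin{equation}\label{eq:evi}
\langle\dot\w(s),\w(s)-\w'\rangle\le\cL(\w')-\cL(\w(s))+e(s).
\end{equation}
Consequently, for all $s$ and $\w'$,
\begin{equation}\label{eq:fixed}
\tfrac12\|\w(s)-\w'\|^2+s\cL(\w(s))\le\tfrac12\|\w'\|^2+s\cL(\w')+1 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose $\cL(\w_t)\le N$, which is true at $t=0$. By \eqref{eq:loss}, the next step changes each margin by at most $2R^2N\eta'\le\frac12$. Along this step the Hessian therefore has norm at most $2R^2\sqrt{\mathrm e}\,N\le1/\eta'$. So the loss is nonincreasing along the step and drops by at least $e_t=\frac{\eta'}2\|\nabla\cL(\w_t)\|^2$. By induction this holds at every step, and $\sum_te_t\le N$.

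Put $e(s)=e_t$ during step $t$, so that $\int e\le\eta'N\le1$. During this step, smoothness and convexity give
\[
\cL(\w(s))\le\cL(\w_t)+\langle\nabla\cL(\w_t),\w(s)-\w_t\rangle+e_t,\qquad
\cL(\w')\ge\cL(\w_t)+\langle\nabla\cL(\w_t),\w'-\w_t\rangle .
\]
Subtracting proves \eqref{eq:evi}. Integrating \eqref{eq:evi} and using the monotonicity of the loss proves \eqref{eq:fixed}.
\end{proof}

\subsection{Clocks generate every offset}\label{app:clock}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
\textbf{Derivatives of $Y$.} We claim that for each $k\ge1$, the derivative $Y^{(k)}$ is bounded on $[0,\infty)$ and $Y^{(k)}(0)\ne0$. For the exponential loss, $Y(s)=\log(1+s)$ and this is clear. For the logistic loss, $Y^{(k)}=\Pi_k(g(Y))$, where
\[
\Pi_1(X)=X,\qquad \Pi_{k+1}(X)=(X^3-X^2)\,\Pi_k'(X).
\]
By induction, $\Pi_k$ has integer coefficients, degree $2k-1$ and an odd leading coefficient. By the rational root theorem it does not vanish at $g(0)=\frac12$. Boundedness follows from $0<g<1$.

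\textbf{Monomials.} We have $\psi_{\lambda,\kappa}(\nu,s)=sH(\lambda\nu,\kappa s)$, where
\[
H(x_1,x_2)=\E_{n\sim\Poi(x_1)}\Big[n\int_0^1Y'(rnx_2)\,dr\Big].
\]
By the claim, $H$ is smooth on $[0,1]^2$, and
\[
\partial_2^iH(x_1,0)=\frac{Y^{(i+1)}(0)}{i+1}\,\E\,n^{i+1}.
\]
The Poisson moment $\E n^{i+1}$ is a polynomial in $x_1$ in which $x_1,\dots,x_1^{i+1}$ all have positive coefficients. Hence $\partial_1^j\partial_2^iH(0,0)\ne0$ for $1\le j\le i+1$.

Take the mixed difference quotient of $(\lambda,\kappa)\mapsto H(\lambda\nu,\kappa s)$ of orders $(j,i)$, with mesh $h$ and base point $(h,h)$. As $h\to0$, it converges uniformly in $(\nu,s)$ to $\nu^js^i\,\partial_1^j\partial_2^iH(0,0)$. It uses $(i+1)(j+1)$ clocks, each of intensity $O(h)$. Thus, for every polynomial $\Pi$ in two variables, $\nu\,\Pi(s,\nu s)$ is a uniform limit of functions $\tilde\phi/s$, where $\tilde\phi$ is a combination of clocks whose total intensity tends to zero.

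\textbf{General offsets.} Let $|\phi|\le Gs$. Choose a continuous cutoff $\chi(s)\in[0,1]$ that equals $1$ for $s\le s_0$ and $0$ for $s\ge2s_0$, and put
\[
f=\chi\,G\nu/a+(1-\chi)\,\phi/s .
\]
For small $s_0$ we have $\phi\le sf\le\phi+\delta/2$. The function $f/\nu$ is continuous and is constant near $s=0$, so it is a continuous function of $(s,\nu s)$. By the Weierstrass theorem and the previous step, we can make $\tilde\phi/s$ lie within $a\delta/8$ of $f+\delta\nu/4$. Then $f+a\delta/8\le\tilde\phi/s\le f+\delta/2$, which proves the lemma.
\end{proof}

\subsection{Existence of runs}

We use the following theorem of \citet{moreau}. Let $\mathcal K(s)\subset\R^D$ be nonempty closed convex sets that are $G$-Lipschitz in $s$ for the Hausdorff distance. From each point of $\mathcal K(0)$ there starts a $G$-Lipschitz path that stays in $\mathcal K(s)$ and whose negative velocity lies, for almost every $s$, in the normal cone of $\mathcal K(s)$ at the current point.

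\begin{lemma}\label{lem:run}
For every $\nu$ and $n$, a program has a unique run. Its multipliers can be chosen measurable with $0\le\mu_j\le C_0(1+|n|)$, where $C_0$ depends only on the program. If the soft force $\F=\sum_{j\text{ soft}}n_j\bv_j$ is replaced by another constant vector $\F'$, then $\bu(s)$ changes by at most $s\|\F-\F'\|$.
\end{lemma}

\begin{proof}
Let $\mathcal K(s)$ be the polyhedron defined by the hard types that are present. It is nonempty, and $0\in\mathcal K(0)$. A nonempty polyhedron with fixed normals is a Lipschitz function of its right-hand side \citep{hoffman}. So the sets $\mathcal K(s)-s\F$ are $O(1+|n|)$-Lipschitz, uniformly in $\nu$.

Apply Moreau's theorem to these sets and add $s\F$ to the resulting path. We obtain $\bu(s)\in\mathcal K(s)$ such that $\dot\bu-\F$ has norm $O(1+|n|)$ and lies in the cone generated by the active vectors $\bv_j$. By Carath\'eodory's theorem it lies in the cone of a linearly independent subset of them. Taking the first such subset in a fixed order gives measurable multipliers with the stated bound.

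For two such paths with forces $\F$ and $\F'$, monotonicity of normal cones gives
\[
\tfrac{d}{ds}\tfrac12\|\bu-\bu'\|^2\le\langle\F-\F',\bu-\bu'\rangle .
\]
This proves uniqueness and the last claim.
\end{proof}

\subsection{Gradient descent executes every program}\label{app:realize}

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
We use the distributions of Section~\ref{sec:data}. We first choose $\delta$ small, then $\theta$ small, and then let $M\to\infty$. The symbol $C_0$ denotes constants that depend only on the program and $a$. The symbol $C_1$ denotes constants that may also depend on $\delta$ and on the choice in \eqref{eq:approx}. Neither depends on $\theta$, $M$, $N$ or $\eta$.

Dividing the iterates by $R$ gives gradient descent on the unnormalized points $\z_{bj}$, with step size $\eta/R^2$ and the same margins. Let $\w(s)$ be its path from Lemma~\ref{lem:evi}, so that $s=\eta t/C$. In this proof $\cL$ is the loss on the unnormalized points.

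\textbf{The sample.} Let $n_b=(n_{bj})_{j\in J\cup I}$ be the counts in block $b$, and let $\hat\pi$ be the empirical law of $n_1,\dots,n_B$. Let $\pi_\nu$ be the product of the laws $\Poi(\nu\lambda_j)$. Then, uniformly in $\nu$,
\begin{equation}\label{eq:poisson}
\sum_n\exp(4|n|)\,|\hat\pi(n)-\pi_\nu(n)|\to0\quad\text{in probability}.
\end{equation}
Indeed, along any sequence on which $\nu$ converges, the multinomial counts in two given blocks converge to independent Poisson vectors. Hence $\hat\pi(n)-\pi_\nu(n)\to0$ in $L^2$ for each $n$. The variable $|n_b|$ is binomial with mean at most $\Lambda$, so $\E\exp(5|n_b|)$ is bounded. This controls the tail of the sum.

From now on, fix a sample for which the sum in \eqref{eq:poisson} is $o(1)$. The rest of the argument is deterministic. We have $B^{-1}\sum_b\exp(4|n_b|)\le C_0$, and both $N/B$ and $B/N$ are at most $C_0$. Define
\[
Y_{bk}(s)=Y(n_{bk}\kappa_ks),\qquad \hat\psi_k=\frac1{B\kappa_k}\sum_bY_{bk},\qquad \Delta_j=\sum_k\alpha_{jk}\hat\psi_k-\phi_j .
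\]
Since $0\le Y(n\kappa s)\le n\kappa s$, equation \eqref{eq:poisson} gives $|\hat\psi_k-\psi_k|\le o(1)\,s$. By \eqref{eq:approx}, for large $M$,
\begin{equation}\label{eq:slack}
a\delta s/16\le\Delta_j(s)\le2\delta\qquad(0\le s\le1).
\end{equation}

\textbf{The ideal path.} Let $\bu_b$, $\mu_{bj}$ and $m_{bj}$ be the run, multipliers and scores for the counts of block $b$. Put
\[
\bw(s)=\theta^3\sum_b\bu_b(s)^{(b)}+\sum_{b}\sum_{k\in I}\frac{Y_{bk}(s)}{\kappa_k}\,\z_{bk}.
\]
Its coordinate along $\be_k$ is $\theta^2\sqrt B\,\hat\psi_k$, and its coordinate along $\be_*$ is zero. Therefore
\begin{equation}\label{eq:ideal}
\bd_{bj}^\top\bw=\theta^3(m_{bj}+\Delta_j),\qquad \z_{bk}^\top\bw=Y_{bk}+\theta^4\hat\psi_k .
\end{equation}
Take $\theta$ so small that $\theta^2\sum_j\|\balpha_j\|^2\le1$. By Cauchy--Schwarz, the matrix with columns $\bd_{bj}$ then has operator norm at most $C_0$. The matrix with columns $\z_{bk}$, $k\in I$, has operator norm at most $C_1$.

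\textbf{The residual is small.} Write $\cL=\cL_{\rm h}+\cL_{\rm r}$, where $\cL_{\rm h}$ is the loss of the hard examples. Define $\br(s)$ by
\begin{equation}\label{eq:residual}
\dot{\bw}=-\nabla\cL_{\rm r}(\bw)+\theta^3\sum_{b,\ j\text{ hard}}\mu_{bj}\bd_{bj}+\br .
\end{equation}
Since $\dot Y_{bk}=n_{bk}\kappa_kg(Y_{bk})$, we have
\begin{align*}
\br={}&-\frac{\theta^4}{\sqrt B}\sum_{b,\ j\in J}\mu_{bj}\balpha_j
+\theta^3\sum_{b,\ j\text{ soft}}n_{bj}\Big(1-\frac{g(\z_{bj}^\top\bw)}{g(0)}\Big)\bd_{bj}\\
&+\sum_{b,\ k\in I}n_{bk}\big(g(Y_{bk})-g(Y_{bk}+\theta^4\hat\psi_k)\big)\z_{bk}.
\end{align*}
The first term has norm at most $C_1\theta^4\sqrt B$, by Lemma~\ref{lem:run}. In the second, \eqref{eq:ideal} gives $|\z_{bj}^\top\bw|\le C_0\theta^6(1+|n_b|)$. Also $|1-g(m)/g(0)|\le|m|\exp|m|$. So for small $\theta$, the coefficient of $\bd_{bj}$ is at most $C_0\theta^9\exp(2|n_b|)$ in absolute value. In the third term, the coefficient of $\z_{bk}$ is at most $C_1\theta^4n_{bk}$. The operator norm bounds now give
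\begin{equation}\label{eq:rbound}
\|\br(s)\|\le C_1\theta^4\sqrt B .
\end{equation}

\textbf{The two paths stay close.} Apply \eqref{eq:evi} with $\w'=\bw(s)$. By convexity, $\cL_{\rm r}(\bw)-\cL_{\rm r}(\w)\le\langle-\nabla\cL_{\rm r}(\bw),\w-\bw\rangle$. Together with \eqref{eq:residual}, this gives for almost every $s$
\[
\frac{d}{ds}\frac{\|\w-\bw\|^2}2\le e+\|\br\|\,\|\w-\bw\|+\cL_{\rm h}(\bw)
+\underbrace{\theta^3\sum\mu_{bj}\bd_{bj}^\top\bw}_{S_1}
+\underbrace{\Big(-\theta^3\sum\mu_{bj}\bd_{bj}^\top\w-\cL_{\rm h}(\w)\Big)}_{S_2}.
\]
The sums run over the hard pairs $(b,j)$ with $n_{bj}\ge1$. For these pairs $m_{bj}\ge0$, so \eqref{eq:slack} and \eqref{eq:ideal} give $\bd_{bj}^\top\bw\ge\theta^3a\delta s/16$. Hence
\[
\int_0^1\cL_{\rm h}(\bw)\,ds\le N\int_0^1\exp(-\theta^{-7}a\delta s/16)\,ds\le C_1\theta^7B .
\]
Since $\mu_{bj}m_{bj}=0$, we have $S_1=\theta^6\sum\mu_{bj}\Delta_j\le C_0\delta\theta^6B$. For $S_2$, we use $\ell(m)\ge m_-$, then $\theta^3\mu-\theta^{-10}\le\theta^{10}\mu^2$ and $\bd_{bj}^\top\bw\ge0$, and finally Cauchy--Schwarz:
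\[
S_2\le\sum(\theta^3\mu_{bj}-\theta^{-10})(\bd_{bj}^\top\w)_-
\le\theta^{10}\sum\mu_{bj}^2\,|\bd_{bj}^\top(\w-\bw)|
\le C_0\theta^{10}\sqrt B\,\|\w-\bw\| .
\]
Both paths start at zero. Let $E=\max_{s\le1}\|\w(s)-\bw(s)\|$. Integrating and using \eqref{eq:rbound}, we obtain
\[
\tfrac12E^2\le1+C_1\theta^7B+C_0\delta\theta^6B+C_1\theta^4\sqrt B\,E .
\]
The last term is at most $\frac14E^2+C_1\theta^8B$. So, for $\theta$ small in terms of $\delta$ and for $M$ large,
\begin{equation}\label{eq:close}
E^2\le C_0\delta\theta^6B .
\end{equation}

\textbf{From weights to accuracies.} Put $\hat m_{bj}=\theta^{-3}\bd_{bj}^\top\w$. The margin of $\z_{bj}$ is a positive multiple of $\hat m_{bj}$, and it equals $\theta^{-7}\hat m_{bj}$ when $j$ is hard. By \eqref{eq:slack}, \eqref{eq:ideal} and \eqref{eq:close}, at every time $s\le1$,
\[
\frac1B\sum_{b,\ j\in J}(\hat m_{bj}-m_{bj})^2\le C_0\delta .
\]
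Call block $b$ bad at time $s$ if $|\hat m_{bj}-m_{bj}|>\xi/2$ for some $j$. The bad blocks carry test mass at most $C_0\delta/\xi^2$. By Cauchy--Schwarz, they contain at most a fraction $C_0\sqrt\delta/\xi$ of the training set. The clock points carry at most a fraction $C_0\delta$ of either. In every other block, $\pm m_{bj}>\xi$ implies $\pm\z_{bj}^\top\w>0$. For hard $j$ and small $\theta$, it implies $\pm\z_{bj}^\top\w>\Gamma$.

It remains to identify the law of the scores. The points of type $j$ in blocks with count vector $n$ have test mass $(\lambda_j/\Lambda)\hat\pi(n)$, and they form a fraction $(B/N)\,n_j\hat\pi(n)$ of the training set. Now $B/N=1/(\nu\Lambda)+o(1)$ and $n_j\pi_\nu(n)=\nu\lambda_j\pi_\nu(n-1_j)$. By \eqref{eq:poisson}, these two measures on pairs $(j,n)$ are within $o(1)$ in total variation of $(\lambda_j/\Lambda)\pi_\nu(n)$ and $(\lambda_j/\Lambda)\pi_\nu(n-1_j)$. Up to the mass of the clocks, these are the laws that define $m^{\te}$ and $m^{\tr}$. Choosing $\delta$ small in terms of $\xi$ completes the proof.
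\end{proof}

\begin{remark}[A learnable bias]\label{rem:bias}
Train a model with a bias on the inputs $M\x$, from zero and with step size $\eta/M^2$. This is equivalent to appending the coordinate $yR/M$ to each unnormalized example, and Lemma~\ref{lem:evi} still applies. Give $\bw$ the value zero in this coordinate. Then $\|\br\|$ increases by $O(R)$, and the bound on $S_2$ increases by at most $R\|\w-\bw\|$. Both changes are negligible as $M\to\infty$, so \eqref{eq:close} holds. The bias shifts each margin by at most $RE/M=o(1)$. Hence Proposition~\ref{prop:realize} and Theorems~\ref{thm:main} and~\ref{thm:confident} also hold for this model.
\end{remark}

\subsection{Choosing the sign of the self-influence}\label{app:self}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
Set
\[
\zeta=\frac1{32\bar nK^2},\qquad \tau=\frac{a\zeta^K}{96\bar nK^2},\qquad W=\frac{32\bar nK^2}{\tau^3},\qquad \rho_i=\zeta^{2i}.
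\]

\textbf{Soft types.} Work in $\R^{2K}\oplus\R^4$, with orthonormal basis $\be_1,\dots,\be_K,\be'_1,\dots,\be'_K,\f_1,\dots,\f_4$. Put
\[
\h_i=2\be_1+\dots+2\be_{i-1}+\be_i+\sqrt{1+\sigma_i}\,\be'_i,\qquad
\bv_i=\zeta^i\Big(\h_i+\frac{4(4i-2)}{\tau^3}\,\f_1-\tau\f_4\Big).
\]
A direct computation gives
\begin{equation}\label{eq:gram}
\h_i^\top\h_j=4\min(i,j)-2+\sigma_i\mathbf 1_{i=j}.
\end{equation}

\textbf{Hard types.} Each hard offset is linear in $s$ between consecutive multiples of $\tau/2$. At such a grid time it equals $0$ if the wall is \emph{closed} and $W$ otherwise. All five walls are closed at time $0$. They are also closed at the following grid times.
\begin{center}
\begin{tabular}{lll}
wall & vector & closed at\\ \hline
load & $\f_2-\f_1$ & $s\le\tau$\\
erase (two walls) & $\pm\f_1$ & $s\ge2\tau$\\
fetch & $\f_3-\tau\f_2$ & $s=(2r+\frac12)\tau$, $r=1,2,\dots$\\
deliver & $\tau\f_4-\f_3$ & $s=(2r+\frac32)\tau$, $r=1,2,\dots$
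\end{tabular}
\end{center}
The walls act only on $\R^4$, so the component of the run in $\R^{2K}$ is $s\sum_jn_j\zeta^j\h_j$. Write $u_1,\dots,u_4$ for its coordinates in $\R^4$, and put
\[
F=\sum_{j\le K}n_j\zeta^j(4j-2)\le2\bar nK^2 .
\]
The soft force on $\R^4$ is $A\f_1-\tau F'\f_4$, where $A=4F/\tau^3\le W/4$ and $F'=\sum_jn_j\zeta^j\le F$. We first compute the run with the term $\tau F'\f_4$ omitted. By uniqueness, it suffices to exhibit a path that obeys the rules of Definition~\ref{def:program}.

\textbf{Loading and erasing.} On $[0,\tau]$ only the load wall pushes, and $u_1=u_2=As/2$. It then opens at speed $2W/\tau>A$ and never pushes again, which leaves $u_2=A\tau/2=2F/\tau^2$. On $[\frac32\tau,2\tau]$ the wall with vector $-\f_1$ closes and carries $u_1$ to zero, where it stays. The path has norm at most $As$ up to this point, and its norm does not increase afterwards. Since $W\ge4A$, it never touches a fully open wall, nor a wall that is opening from time $0$. At time $2\tau$ the state is $(0,\,2F/\tau^2,\,0,\,0)$.

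\textbf{Pumping.} Cycle $r\ge1$ occupies $[2r\tau,2(r+1)\tau]$. In it the fetch wall closes and reopens, and then the deliver wall does the same. A closing wall with vector $\bv$ moves the state along $\bv$ to its orthogonal projection onto $\{\bv^\top\bu\ge0\}$. An opening wall leaves the state at rest.

Suppose that a cycle starts with $u_3=\tau u_4$ and $U=u_2-u_4\ge0$. The fetch wall adds $\frac{\tau U}{1+\tau^2}(\f_3-\tau\f_2)$. After this, $u_3=\tau u_2$ and $u_2-u_4=U/(1+\tau^2)$. The deliver wall then adds $\frac{\tau U}{(1+\tau^2)^2}(\tau\f_4-\f_3)$. After this, $u_3=\tau u_4$ again and $u_2-u_4=U/(1+\tau^2)^2$.

By induction, cycle $r$ increases $u_4$ by $2F(1+\tau^2)^{-2r}$. For $2r\tau\le1$ this amount lies between $2F(1-\tau)$ and $2F$. By time $s\in[a,1]$, at least $s/(2\tau)-2$ cycles have ended and at most $s/(2\tau)$ have begun. Hence
\[
F(s-5\tau)\le\tau u_4(s)\le Fs .
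\]
Now restore the omitted force. By Lemma~\ref{lem:run}, this changes $u_4$ by at most $\tau F$. The two erase walls still force $u_1=0$ exactly. So the true run satisfies
\begin{equation}\label{eq:pump}
u_1(s)=0,\qquad|\tau u_4(s)-Fs|\le6\tau F\le12\tau\bar nK^2\qquad(s\in[a,1]).
\end{equation}

\textbf{Reading the scores.} By \eqref{eq:gram} and the definition of $F$,
\begin{align*}
\bv_i^\top\bu(s)&=\zeta^i\Big(s\sum_jn_j\zeta^j\,\h_i^\top\h_j-\tau u_4\Big)\\
&=s\zeta^{2i}\Big(\sigma_in_i-4\sum_{j>i}(j-i)n_j\zeta^{j-i}\Big)+\zeta^i(Fs-\tau u_4).
\end{align*}
Divide by $s\zeta^{2i}$. The sum over $j>i$ contributes at most $4\bar nK^2\zeta=\frac18$ in absolute value. By \eqref{eq:pump}, the last term contributes at most $12\tau\bar nK^2/(a\zeta^K)=\frac18$.
\end{proof}

\subsection{Prescribed learning curves}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to reach error $12\epsilon$ for each $\epsilon\in(0,1)$. Extend $p$ and $q$ to $s<a$ by their values at $s=a$. Put $\lambda_0=a^{-1}\log(5/\epsilon)$ and $K=\lceil5\lambda_0/\epsilon^2\rceil$. Choose $\bar n\ge1$ so that the maximum of $K$ independent $\Poi(\epsilon)$ variables exceeds $\bar n$ with probability at most $\epsilon$.

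\textbf{Assigning the outcomes.} For $i\le K$ put $r_i=i/K$, and set
\[
(\sigma_i,r_i')=\begin{cases}(+1,\ r_i+\omega)&\text{if }r_i\le1-\omega,\\(-1,\ r_i+\omega-1)&\text{otherwise.}\end{cases}
\]
Each of the sets $\{r_i\}$ and $\{r_i'\}$ is a grid of $K$ points with spacing $1/K$ in $(0,1]$. We will make type $i$ correct in training when $r_i<p$, and correct in testing when $r_i'<q$. Condition~\eqref{eq:gap} implies
\begin{equation}\label{eq:compat}
\sigma_i\big[(p-r_i)-(q-r_i')\big]\ge0 .
\end{equation}
Define the continuous functions
\[
\chi_i=\tfrac12\big(\sg(p-r_i)+\sg(q-r_i')-\sigma_i\big).
\]
Call $i$ \emph{clear} at $(\nu,s)$ if $|p-r_i|\ge\epsilon$ and $|q-r_i'|\ge\epsilon$. Since $1/K\le\epsilon$, all but a fraction $6\epsilon$ of the indices are clear.

For a clear $i$, we claim that $\chi_i$ has the sign of $q-r_i'$, that $\chi_i+\sigma_i$ has the sign of $p-r_i$, and that both have absolute value at least $\frac12$. If $p-r_i$ and $q-r_i'$ have a common sign $\sigma$, the two numbers are $\sigma-\sigma_i/2$ and $\sigma+\sigma_i/2$. Otherwise they are $-\sigma_i/2$ and $\sigma_i/2$, and \eqref{eq:compat} shows that $p-r_i$ has sign $\sigma_i$. The claim holds in both cases.

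\textbf{The program.} Take the types of Lemma~\ref{lem:self} for these $K$, $\bar n$ and $\sigma_i$. Give each hard type intensity $\lambda_0$. Give soft type $i$ intensity $\epsilon$ and offset $\phi_i=s\rho_i\chi_i$. The hard constraints are always satisfied by $\bu=0$, so this is a program.

Draw a type and counts as in the definition of $m^{\te}$ and $m^{\tr}$. Each of the following events has probability at most $\epsilon$:
\begin{itemize}
\item the drawn type is hard;
\item some hard type is absent;
\item some soft count exceeds $\bar n$;
\item the drawn type is soft and its count is nonzero.
\end{itemize}
Outside these events the drawn type $i$ is soft, and Lemma~\ref{lem:self} applies to both $n$ and $n+1_i$. It gives
\[
\Big|\frac{m^{\te}}{s\rho_i}-\chi_i\Big|\le\frac14,\qquad
\Big|\frac{m^{\tr}}{s\rho_i}-(\chi_i+\sigma_i)\Big|\le\frac14 .
\]
Choose $0<\xi<\min(\epsilon,\ a\min_i\rho_i/4)$. The fraction of indices with $r_i<p$ is within $\epsilon$ of $p$. Therefore, for all $(\nu,s)\in[a,1]^2$,
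\[
\Prob(m^{\tr}>\xi)\ge p-11\epsilon,\qquad \Prob(m^{\tr}<-\xi)\ge1-p-11\epsilon .
\]
The same bounds hold for $m^{\te}$ and $q$. Proposition~\ref{prop:realize} now gives $|P(t)-p|\le12\epsilon$ and $|Q(t)-q|\le12\epsilon$.
\end{proof}

\subsection{Small training loss and confident predictions}\label{app:confident}

\begin{proof}[Proof of Theorem~\ref{thm:confident}]
It suffices to reach error $O(\epsilon)$. By uniform approximation we may assume that $q$ is Lipschitz. Take $K=\lceil1/\epsilon\rceil$ hard types with orthonormal vectors $\bv_i$, each of intensity $\epsilon$. For $s\ge a$ put $\phi_i=\sg(q-i/K)$. For $s\le a$, interpolate linearly in $s$ through $\phi_i(\nu,0)=0$, $\phi_i(\nu,a/2)=-2$ and $\phi_i(\nu,a)$.

If $n_i\ge1$, the falling offset pushes $\bv_i^\top\bu$ up to $2$ by time $a/2$, and it remains there. If $n_i=0$, then $\bv_i^\top\bu=0$ throughout. So for $s\ge a$ we have $m^{\tr}\ge1$, and with probability at least $1-\epsilon$ we have $m^{\te}=\sg(q-i/K)$, where $i$ is uniform. Proposition~\ref{prop:realize}, with $\xi=\epsilon$ and the given $\Gamma$, yields the two accuracy curves and (b).

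For (a), apply \eqref{eq:fixed} at $s=a$ to the unnormalized points, with $\w'=\theta^5\sum_{b,i}\bv_i^{(b)}$. Every hard example has margin $\theta^{-5}$ at $\w'$, and every clock example has margin $0$. Hence
\[
\frac{\cL(\w(a))}N\le\exp(-\theta^{-5})+C_0\delta+\frac{\theta^{10}BK/2+1}{aN}.
\]
The proof of Proposition~\ref{prop:realize} allows $\delta$, and then $\theta$, to be as small as we wish. So the right side is at most $\epsilon$ for large $M$. The loss never increases afterwards.
\end{proof}

\subsection{Limits on the curves}\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(a) Let $\w$ be the minimizer on the full sample, and let $\w^{(i)}$ be the minimizer with example $i$ removed. Adding their two optimality inequalities gives $\ell(\z_i^\top\w)\le\ell(\z_i^\top\w^{(i)})$. Hence $\z_i^\top\w\ge\z_i^\top\w^{(i)}$. Since $\z_i$ is independent of $\w^{(i)}$, we get $\Prob(\z_i^\top\w>0)\ge\E Q_{N-1}$. Now average over $i$.

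(b) Homogeneous halfspaces have VC dimension $d$. For a class of VC dimension $d$, the expected largest deviation of empirical from true probabilities is $O(\sqrt{d/N})$ \citep[Chapter~8]{vershynin}.

(c) Apply \eqref{eq:fixed} with $R=1$ and $\w'=(N/\gamma^2)^{1/4}\w_*$. We have $\|\w'\|^2=o(N)$ and $\cL(\w')\le N\exp(-(N\gamma^2)^{1/4})=o(N)$. So, on the given range of times, $\cL(\w_t)=o(N)$ and $\|\w_t\|\le\beta_N$ for a deterministic $\beta_N=o(\sqrt N)$. In particular, the fraction of training margins below $1$ tends to zero. By the Rademacher margin bound \citep{bartlett}, uniformly over $\|\w\|\le\beta_N$, the test error exceeds this fraction by at most $O((\beta_N+1)/\sqrt N)$ in probability.
\end{proof}

\end{document}
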